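\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Convergence Proof for\\ Blind Polychromatic Ptychography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In blind polychromatic ptychography, an object and its illumination are both
estimated from diffraction patterns in which several wavelengths are mixed.
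Filbir and Melnyk introduced an alternating Amplitude Flow algorithm for this
task. They proved that each of its steps decreases the loss and that the
gradient tends to zero, and they gave an explicit sublinear rate.

We give a short, self-contained proof of their theorem with the same
hypotheses, step sizes and constant. In each unknown separately, the loss is a
quadratic form minus a convex function. This classical splitting replaces the
whole second-order analysis, and no derivative of the loss has to be computed.
All convergence statements then follow from one series, which also shows that
the full gradients are square summable.
\end{abstract}

\section{Introduction}\label{sec:intro}

A ptychographic experiment moves a narrow beam across a specimen and stores a
far-field diffraction pattern at each position. The detector registers only
intensities, so the image has to be computed by phase retrieval from the
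overlapping exposures. If the beam contains the wavelengths
$0<\lambda_1<\dots<\lambda_L$, their intensities add up, and the pattern at the
position $x$ is modeled by
\begin{equation}\label{eq:continuous}
\mathfrak I(x,\xi)=\sum_{\ell=1}^L\lambda_\ell^{-2}
\Big|\int_{\R^2}f_\ell(v)\,w_\ell(v-x)\,
\e^{-2\pi\im\,\xi\cdot v/\lambda_\ell}\,\mathrm dv\Big|^2 .
\end{equation}
Here $f_\ell$ is the object and $w_\ell$ is the window, that is, the profile of
the beam, at the wavelength $\lambda_\ell$. The problem is called blind if both
are unknown.

An iterative method for such data was given by Batey, Claus and Rodenburg
\cite{BCR}. Filbir and Melnyk \cite{FM} proposed to minimize a regularized
amplitude loss by gradient steps which alternate between the object and the
window. Their main result, \cite[Theorem 3.4]{FM}, is a convergence guarantee
for this method. It extends the analysis of Xu et al.\ \cite{Xu} for one
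wavelength and a known window. The proof computes the Wirtinger Hessians of the
loss and of the penalties, bounds them, and inserts the bounds into Taylor's
formula. Melnyk's later study of joint updates for one wavelength \cite{Mel}
also proceeds through the Hessian.

For losses of amplitude type there is an older route to descent: after the
square is expanded, the cross term is concave and lies below its tangent.
De Leeuw used this idea in multidimensional scaling \cite{dL77,dL88}. Qiu, Babu
and Palomar \cite[Section III]{QBP} applied it to phase retrieval and obtained
an admissible constant step size. Related quadratic majorants for
single-wavelength ptychography appear in \cite{ZLD,ZDJD}. For a general smooth
function minus a convex one, Khamaru and Wainwright \cite{KW} showed that the
convex part puts no restriction on the step size.

In this note, we prove \cite[Theorem 3.4]{FM} in full along this route. The
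smoothing parameter of the loss is treated as one more coordinate of a
Euclidean norm, so that a single convexity argument covers the smoothing, all
wavelengths and both penalties. Afterwards, object and window steps are treated
as one sequence. From \cite{FM} we keep the telescoping of the loss and the use
of the Tikhonov terms to bound the iterates. The passage from partial to full
gradients by Lipschitz continuity on a bounded set is standard for block
methods, see \cite{BST,HLST}. No result of the cited papers is used in the
proof.

Section \ref{sec:pre} describes the step size rule and proves the descent
lemma. Section \ref{sec:pp} applies it to the non-blind problem and then proves
the theorem for the blind problem. An example in Section \ref{sec:ex} clarifies
which quantity the explicit rate controls, and Section \ref{sec:concl} compares
the two proofs.

\section{Preliminaries}\label{sec:pre}

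We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|$ for the spectral
norm. Smoothness and convexity on $\C^n$ refer to the underlying real space.

\subsection{Wirtinger gradient and step sizes}

The Wirtinger gradient $\nabla_zf(z)$ of a differentiable function
$f:\C^n\to\R$ is the vector for which the remainder
\[
D_f(z,u):=f(z+u)-f(z)-2\re\big(u^*\nabla_zf(z)\big)
\]
is $o(\|u\|_2)$ as $u\to0$. The remainder is linear in $f$ and vanishes for
constants. It is non-negative if $f$ is convex, and for a Hermitian form
$q(z)=z^*Hz$ it equals $q(u)$.

A step size $\mu>0$ satisfies the Armijo--Goldstein condition at $z$ if
\begin{equation}\label{eq:AG}
f\big(z-\mu\nabla_zf(z)\big)-f(z)\le-\mu\,\|\nabla_zf(z)\|_2^2 .
\end{equation}
Fix $\tau\in(0,1)$ and an integer $N\ge0$. Given $B>0$, the backtracking search
of \cite{FM} tests the values $\tau^{-N}/B,\ \tau^{1-N}/B,\ \dots$ in this
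order and returns the first one which satisfies \eqref{eq:AG}. We denote the
result by $\mathrm{AGA}(f,z,B)$.

\subsection{Descent for quadratic measurements}

Let $A_j$ be finitely many matrices with $n$ columns, let $b_j\ge0$,
$\varepsilon>0$ and $c\in\R$, and let $R$ be a Hermitian form on $\C^n$.
Consider the loss
\begin{equation}\label{eq:f}
f(z)=\sum_j\Big[\sqrt{\|A_jz\|_2^2+\varepsilon}-b_j\Big]^2+R(z)+c .
\end{equation}

\begin{lemma}\label{lem:descent}
Let $B>0$ be such that
\[
q(u):=\sum_j\|A_ju\|_2^2+R(u)\le B\,\|u\|_2^2\qquad\text{for all }u\in\C^n .
\]
Then $\mu=1/B$ satisfies \eqref{eq:AG} at every $z$. In particular, the search
terminates and $1/B\le\mathrm{AGA}(f,z,B)\le\tau^{-N}/B$.
\end{lemma}

\begin{proof}
Expanding the squares gives
\[
f=q-2h+\mathrm{const},\qquad
h(z):=\sum_jb_j\,\big\|(A_jz,\sqrt\varepsilon\,)\big\|_2 .
\]
The function $h$ is a non-negative combination of norms of affine maps without
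zeros, so it is convex and smooth. Therefore
\[
D_f(z,u)=q(u)-2D_h(z,u)\le B\,\|u\|_2^2 .
\]
For $u=-\nabla_zf(z)/B$ this is \eqref{eq:AG} with $\mu=1/B$.
\end{proof}

\section{Polychromatic Ptychography}\label{sec:pp}

The model, the loss and the algorithm in this section are those of \cite{FM}.

\subsection{Discrete problem}

Let $[d]=\{0,\dots,d-1\}$ and let $\M\subset\Z^2$ be a finite set of shifts.
The object $z=(z_1,\dots,z_L)$ and the window $w=(w_1,\dots,w_L)$ consist of
complex arrays indexed by $[d]^2$, which we extend by zero to $\Z^2$. Define
the matrices $F_\ell$ by
\[
(F_\ell)_{k,n}=\e^{-2\pi\im\,\lambda_1k\cdot n/(\lambda_\ell d)},
\qquad k,n\in[d]^2 ,
\]
and for $m\in\M$ and $k\in[d]^2$ put
\[
a_{m,k}(z,w):=\Big(\lambda_\ell^{-1}\sum_{n\in[d]^2}
(F_\ell)_{k,n}\,(z_\ell)_n\,(w_\ell)_{n-m}\Big)_{\ell=1}^L\in\C^L .
\]
The discrete version of \eqref{eq:continuous} is $\|a_{m,k}(z,w)\|_2^2$, which
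is written as $z^*Q^w_{m,k}z$ in \cite{FM}. Its measured values $y_{m,k}$ may be
arbitrary numbers with $y_{m,k}+\varepsilon\ge0$. The loss is
\begin{equation}\label{eq:loss}
\begin{split}
\J(z,w)={}&\sum_{m,k}\Big[\sqrt{\|a_{m,k}(z,w)\|_2^2+\varepsilon}
-\sqrt{y_{m,k}+\varepsilon}\,\Big]^2\\
&+\alpha_T\|z\|_2^2+\alpha_SS(z)+\beta_T\|w\|_2^2+\beta_SS(w),
\end{split}
\end{equation}
where $\varepsilon,\alpha_T,\beta_T>0$, $\alpha_S,\beta_S\ge0$ and
$S(z)=\sum_{\ell=1}^{L-1}\kappa_\ell\|z_{\ell+1}-z_\ell\|_2^2$ with weights
$\kappa_\ell>0$.

Let $K$ be the symmetric matrix of the form
$\sum_{\ell=1}^{L-1}\kappa_\ell|v_{\ell+1}-v_\ell|^2$ on $\C^L$. Applying it to
each pixel gives $S(z)\le\|K\|\,\|z\|_2^2$. Hence the penalties on $z$ and on
$w$ are at most $\alpha\|z\|_2^2$ and $\beta\|w\|_2^2$, respectively, where
\[
\alpha:=\alpha_T+\alpha_S\|K\|,\qquad\beta:=\beta_T+\beta_S\|K\| .
\]

\subsection{Non-blind problem}

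Put $c_\ell:=\lambda_\ell^{-2}\|F_\ell\|^2$. With one unknown fixed, the step
sizes for the other are determined by
\begin{equation}\label{eq:B}
\begin{aligned}
B_1(w)&:=\alpha+\max_{\ell}\max_{n\in[d]^2}\,
c_\ell\sum_{m\in\M}|(w_\ell)_{n-m}|^2,\\
B_2(z)&:=\beta+\max_{\ell}\max_{n\in[d]^2}\,
c_\ell\sum_{m\in\M}|(z_\ell)_{n+m}|^2 .
\end{aligned}
\end{equation}
These numbers are called $B(w)$ and $B(z)$ in \cite{FM}.

\begin{corollary}\label{cor:nonblind}
Lemma \ref{lem:descent} applies to $\J(\cdot,w)$ with $B=B_1(w)$ and to
$\J(z,\cdot)$ with $B=B_2(z)$.
\end{corollary}

\begin{proof}
Both functions have the form \eqref{eq:f}, because $a_{m,k}$ is bilinear.
Estimating the sum over $k$ by the norm of $F_\ell$, and then shifting $n$, we
obtain for all $z$ and $w$
\begin{align*}
\sum_{m,k}\|a_{m,k}(z,w)\|_2^2
&\le\sum_\ell c_\ell\sum_{n\in\Z^2}|(z_\ell)_n|^2\sum_{m\in\M}|(w_\ell)_{n-m}|^2\\
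&=\sum_\ell c_\ell\sum_{n\in\Z^2}|(w_\ell)_n|^2\sum_{m\in\M}|(z_\ell)_{n+m}|^2 .
\end{align*}
In both lines only $n\in[d]^2$ contribute. So the first is at most
$(B_1(w)-\alpha)\|z\|_2^2$ and the second is at most
$(B_2(z)-\beta)\|w\|_2^2$. Adding the respective penalty gives the required
bound on $q$.
\end{proof}

\subsection{Blind problem}

When both variables are unknown, they are updated in turn.

\medskip
\begin{algorithm}[H]
\caption{Alternating Amplitude Flow \cite[Algorithm 2]{FM}}\label{alg:AF}
\SetKwInOut{Input}{Input}
\Input{Loss $\J$, starting points $z^0,w^0$, numbers of subiterations
$I_z,I_w\ge1$, search parameters $\tau,N$.}
\For{$t=1,2,\dots$}{
$z^{t,0}=z^{t-1}$ and $w^{t,0}=w^{t-1}$\;
\For{$i=1,\dots,I_z$}{
$\mu_{t,i}=\mathrm{AGA}\big(\J(\cdot,w^{t-1}),\,z^{t,i-1},\,B_1(w^{t-1})\big)$\;
$z^{t,i}=z^{t,i-1}-\mu_{t,i}\nabla_z\J(z^{t,i-1},w^{t-1})$\;
}
$z^t=z^{t,I_z}$\;
\For{$j=1,\dots,I_w$}{
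$\nu_{t,j}=\mathrm{AGA}\big(\J(z^t,\cdot),\,w^{t,j-1},\,B_2(z^t)\big)$\;
$w^{t,j}=w^{t,j-1}-\nu_{t,j}\nabla_w\J(z^t,w^{t,j-1})$\;
}
$w^t=w^{t,I_w}$\;
}
\end{algorithm}
\medskip

As in \cite{FM}, we write
$\|\nabla\J\|_2^2=\|\nabla_z\J\|_2^2+\|\nabla_w\J\|_2^2$ and measure the rate
of convergence by
\[
s_t:=\max\Big\{\min_{1\le i\le I_z}\|\nabla_z\J(z^{t,i-1},w^{t-1})\|_2^2,\
\min_{1\le j\le I_w}\|\nabla_w\J(z^t,w^{t,j-1})\|_2^2\Big\} .
\]
The following is \cite[Theorem 3.4]{FM}, with the summability in (c) added.

\begin{theorem}\label{thm:main}
Let $\J$ be given by \eqref{eq:loss} with $\varepsilon,\alpha_T,\beta_T>0$. For
arbitrary $z^0,w^0$ put $\J_0:=\J(z^0,w^0)$ and
\[
C:=\max\{\alpha_T^{-1},\beta_T^{-1}\}\,\J_0\,
\max_\ell\lambda_\ell^{-2}\|F_\ell\|^2+\max\{\alpha,\beta\} .
\]
Then Algorithm \ref{alg:AF} is well defined and has the following properties.
\begin{itemize}
\item[(a)] For all $t\ge1$, $1\le i\le I_z$ and $1\le j\le I_w$,
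\begin{align*}
\J(z^{t,i},w^{t-1})-\J(z^{t,i-1},w^{t-1})
&\le-\mu_{t,i}\|\nabla_z\J(z^{t,i-1},w^{t-1})\|_2^2,\\
\J(z^t,w^{t,j})-\J(z^t,w^{t,j-1})
&\le-\nu_{t,j}\|\nabla_w\J(z^t,w^{t,j-1})\|_2^2 .
\end{align*}
\item[(b)] For all $T\ge1$,
\[
\min_{1\le t\le T}s_t\le\frac{C\,\J_0}{T\min\{I_z,I_w\}} .
\]
\item[(c)] The series $\sum_{t\ge1}\|\nabla\J(z^t,w^t)\|_2^2$ converges. In
particular, $\|\nabla\J(z^t,w^t)\|_2^2\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Number the subiterations of both kinds consecutively by $r=0,1,\dots$. Let
$p_r$ be the pair $(z,w)$ at which step $r$ starts, $g_r$ the partial gradient
it uses, and $\gamma_r$ its step size. By Corollary \ref{cor:nonblind} every
search terminates, so
\begin{equation}\label{eq:decrease}
\gamma_r\|g_r\|_2^2\le\J(p_r)-\J(p_{r+1}) .
\end{equation}
This is (a). It implies $\J(p_r)\le\J_0$, so all $p_r$ lie in the compact
convex set
\[
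E:=\big\{(z,w):\ \alpha_T\|z\|_2^2+\beta_T\|w\|_2^2\le\J_0\big\} .
\]
The sums over $m$ in \eqref{eq:B} are at most $\|w\|_2^2$ and $\|z\|_2^2$,
respectively. Hence $B_1,B_2\le C$ on $E$, and $\gamma_r\ge1/C$. Summing
\eqref{eq:decrease} and using $\J\ge0$ yields
\begin{equation}\label{eq:series}
\sum_{r\ge0}\|g_r\|_2^2\le C\,\J_0 .
\end{equation}
The terms which belong to iteration $t$ add up to at least
$\min\{I_z,I_w\}\,s_t$, and (b) follows.

For (c), let $t\ge1$ and $r=t(I_z+I_w)$, so that $p_r=(z^t,w^t)$. Step $r$
updates the object and step $r-1$ updates the window. Thus
\[
g_r=\nabla_z\J(p_r),\qquad g_{r-1}=\nabla_w\J(p_{r-1}),\qquad
\gamma_{r-1}\le\tau^{-N}/B_2(z^t)\le\tau^{-N}/\beta_T .
\]
As $\varepsilon>0$, the function $\J$ is smooth, so $\nabla_w\J$ has a
Lipschitz constant $\Lambda$ on $E$. Since
$\|p_r-p_{r-1}\|_2=\gamma_{r-1}\|g_{r-1}\|_2$, we get
\begin{equation}\label{eq:full}
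\|\nabla\J(z^t,w^t)\|_2^2
\le\|g_r\|_2^2+\big(1+\Lambda\tau^{-N}/\beta_T\big)^2\,\|g_{r-1}\|_2^2 .
\end{equation}
The right-hand side is summable over $t$ by \eqref{eq:series}.
\end{proof}

\begin{remark}\label{rem:full}
The proof also gives a rate for the full gradient. Each $g_r$ occurs in
\eqref{eq:full} for at most one $t$, so
\[
G_T:=\min_{1\le t\le T}\|\nabla\J(z^t,w^t)\|_2^2
\le\big(1+\Lambda\tau^{-N}/\beta_T\big)^2\,\frac{C\,\J_0}{T} .
\]
Moreover, $TG_T\le2\sum_{t>T/2}\|\nabla\J(z^t,w^t)\|_2^2\to0$. Consequently,
$G_T$ also obeys the bound in (b) for all sufficiently large $T$.
\end{remark}

\section{An Example}\label{sec:ex}

The statement of \cite[Theorem 3.4]{FM} gives the number in (b) as the rate of
convergence, and its proof specifies $\min_ts_t$ as the quantity being bounded.
The following example, which is not needed for Theorem \ref{thm:main}, shows
that this number cannot bound $G_T$ for every $T$.

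Take $d=L=\lambda_1=1$, $\M=\{0\}$, $y_{0,0}=15$,
$\varepsilon=\alpha_T=\beta_T=1$ and $\alpha_S=\beta_S=0$. Then
\[
\J(z,w)=\big(\sqrt{|zw|^2+1}-4\big)^2+|z|^2+|w|^2 ,
\]
and with $\theta=4(|zw|^2+1)^{-1/2}-1$ we have
\[
\nabla_z\J=(1-\theta|w|^2)\,z,\qquad\nabla_w\J=(1-\theta|z|^2)\,w .
\]
Let $z^0=w^0=1$ and $I_z=I_w=I$, and suppose that $G_1\le C\J_0/I$ for
infinitely many $I$. Neither $C$ nor $E$ depends on $I$. So along a subsequence
the points $(z^1,w^1)$ converge to a critical point $(z_*,w_*)$ with
$\J(z_*,w_*)\le\J_0=20-8\sqrt2<9$. Since $\J\ge9$ whenever $zw=0$, both $z_*$
and $w_*$ are non-zero.

The subiterates $z^{1,i}$ do not depend on $I$ either, and \eqref{eq:series}
shows that $\nabla_z\J(z^{1,i},1)\to0$ as $i\to\infty$. Hence
$\nabla_z\J(z_*,1)=0$, which means $|z_*|^2=3$. At the critical point we have
$\theta|z_*|^2=\theta|w_*|^2=1$, so $\theta=1/3$ and $|w_*|^2=3$. But then the
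definition of $\theta$ gives $\theta=4/\sqrt{10}-1\ne1/3$, a contradiction.
Therefore $G_1>C\J_0/I$ for all large $I$.

\section{Conclusion and Discussion}\label{sec:concl}

The convergence theorem for alternating Amplitude Flow rests on the convexity
of the Euclidean norm, one operator norm estimate and one telescoping sum.
Lemma \ref{lem:descent} takes the place of Propositions 2.1, 2.4 and 2.6 and
Lemma 2.5 of \cite{FM}, that is, of the Taylor expansion, the Hessian of the
amplitude term and the tensor product computations for the penalties. It also
explains why the guaranteed step size depends neither on the data nor on
$\varepsilon$: up to an additive constant, both enter the loss only through its
concave part.

Corollary \ref{cor:nonblind} obtains both step size bounds from one inequality,
without the block matrix factorizations behind Corollaries 3.1 and 3.2 of
\cite{FM}. Finally, bounding the step sizes from below before summing produces
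the unweighted series \eqref{eq:series}. It replaces the separate limit and
rate arguments for the object and the window, and it yields the rate for the
full gradient in Remark \ref{rem:full}.

\end{document}
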